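# A Continuous Lyapunov Theorem with Boundedly Many Switches and Continuous Selections of Approximately Efficient Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a continuous form of Lyapunov's convexity theorem in which the number of switches depends neither on the accuracy nor on the data. For any integrable $\mathbb R^m$-valued function, the empty set is joined to the whole interval by a path of sets with at most $2m$ jumps whose integrals stay arbitrarily close to the corresponding segment. The number $2m$ is optimal. With $O((m+k)^4)$ jumps, the paths can be chosen continuously over a compact $k$-dimensional polyhedron of parameters. We apply this to control problems with $m$ objectives, compact control set and no active state constraints, assuming no convexity or differentiability in the control. If the data are affine in the state, every integrand is quasi-arcwise connected up to an arbitrarily small error. Moreover, approximately efficient controls that follow the whole Pareto front can be selected continuously over compact finite-dimensional parameter sets, using boundedly many switches between admissible controls. For nonlinear systems with uniformly fading memory and integrands Lipschitz in the state, the same holds with an additional error independent of the horizon.

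**Keywords** Multiobjective optimal control · Lyapunov convexity theorem · Arcwise connected integrand · Equimeasurability · Continuous selection

**Mathematics Subject Classification** 49K40 · 90C29 · 28B05 · 54C65

## 1 Introduction

Control problems in medicine, engineering and economics usually have competing objectives and uncertain data. One therefore wants a compromise that can be adjusted continuously when the data or the preferences change. For one objective, stability has been derived from second order conditions [8] and from convexity [13]. For several objectives, subdifferentials of the efficient point multifunction were computed in [19], and local Hölder continuity was proved for differentiable data in [2].

Anh, Tai and Tam [1] removed differentiability. Besides a strict convex-likeness condition, their continuity result rests on two structural hypotheses. The admissible controls must be equimeasurable, which excludes arbitrarily fast switching. The integrand must be quasi-arcwise connected, which means that the lower level sets of the vector objective are arcwise connected. They verify the second hypothesis for a linear-quadratic glucose model and a piecewise convex example. For their nonlinear epidemic model they assume an error estimate instead. This leaves the question of how much connectedness and continuity a nonconvex problem has without any hypothesis of convex type.

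The classical source of hidden convexity in control is Lyapunov's theorem [15, 17]. Its continuous versions, due to Fryszkowski [10] and to Bressan and Colombo [3], give paths and continuous selections up to an error $\varepsilon$. They provide no bound on the number of switches that is uniform in $\varepsilon$ and in the data. Thus they do not preserve equimeasurability, and they give no uniform estimate for nonlinear systems, where every switch causes a transient.

Uniform bounds are known for a single set, by the theorems of Hobby and Rice [12] and of Stromquist and Woodall [18]; see [11] for refinements. These theorems do not connect the sets obtained for different proportions or different data. For one scalar constraint, such a connection is essentially the mountain climbing problem [21]. In a related discrete game in which moves cannot be undone, no uniform bound exists [6].

In this paper we show that continuity and a uniform bound on the switches can be had together. Theorem 3.1 gives paths with the optimal number $2m$ of jumps. Theorem 3.2, our main tool, makes the paths depend continuously on $k$ parameters, with a number of jumps polynomial in $m$ and $k$. We know of no earlier bound of this kind that is independent of the accuracy and the data.

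We then consider control problems without active state constraints. The results involve a constant $\kappa$, the cost of one transient. It is zero for data affine in the state. It is independent of the horizon for systems with uniformly fading memory and integrands Lipschitz in the state. Every such integrand is quasi-arcwise connected up to $2m\kappa+\varepsilon$, and the order $m\kappa$ is optimal (Theorem 4.1 and Example 4.1). Approximately efficient controls can be selected continuously, either through prescribed efficient solutions or along the whole Pareto front (Theorem 4.3). If the admissible class is equimeasurable, the selections lie in one larger equimeasurable class that does not depend on $\varepsilon$. Both the approximation and the enlargement are necessary. Section 5 treats the two models of [1] under explicit restrictions on their rates.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm, and put $e=(1,\dots,1)\in\mathbb R^m$. Both $\le$ and $<$ between vectors are meant in every component.

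Let $\Theta\subset\mathbb R^n$, $\Xi\subset\mathbb R^l$ and $\Omega\subset\mathbb R^r$ be nonempty compact sets. The set $\Xi$ may be finite. Let $\mathbb U$ and $\Lambda$ consist of all measurable maps from $[t_0,t_1]$ to $\Xi$ and to $\Omega$, respectively, with the $L^1$ metric. The state and the objective are given by

$$x(t)=x^0+\int_{t_0}^t\psi(s,x(s),u(s),\lambda(s))\,ds, \tag{1}$$

$$\mathcal I(u,\lambda)=\int_{t_0}^{t_1}\varphi(t,x(t),u(t),\lambda(t))\,dt\in\mathbb R^m .$$

For a nonempty admissible class $\mathcal U\subset\mathbb U$, we consider

$$(\mathcal P(\lambda)):\qquad \min\ \mathcal I(u,\lambda)\quad\text{subject to } u\in\mathcal U .$$

A control $u\in\mathcal U$ is *efficient* at $\lambda$ if no $v\in\mathcal U$ satisfies $\mathcal I(v,\lambda)\le\mathcal I(u,\lambda)$ and $\mathcal I(v,\lambda)\ne\mathcal I(u,\lambda)$. For $\varepsilon>0$, a control $w\in\mathbb U$ is *$\varepsilon$-efficient relative to $\mathcal U$* at $\lambda$ if no $v\in\mathcal U$ satisfies $\mathcal I(v,\lambda)+\varepsilon e\le\mathcal I(w,\lambda)$.

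For uniformly bounded controls, the equimeasurability of [1, 5] takes the following form.

**Definition 2.1** The class $\mathcal U$ is *equimeasurable* if for each $\varepsilon>0$ there is an integer $j$ such that every $u\in\mathcal U$ is within $L^1$ distance $\varepsilon$ of a step function with at most $j$ jumps.

Let $\mathcal U^{[N]}$ be the class of controls obtained by cutting the horizon into at most $N+1$ intervals and using a member of $\mathcal U$ on each. If $\mathcal U$ is equimeasurable, compact, or of uniformly bounded variation, then $\mathcal U^{[N]}$ has the same property.

**Definition 2.2** The integrand $\varphi$ is *quasi-arcwise connected up to $\alpha$ with $N$ switches* if the following holds. Whenever $u,v\in\mathbb U$, $\lambda\in\Lambda$ and $\mathcal I(u,\lambda),\mathcal I(v,\lambda)\le\vartheta$, there is a continuous path in $\{u,v\}^{[N]}$ from $u$ to $v$ along which $\mathcal I(\cdot,\lambda)\le\vartheta+\alpha e$.

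For $\alpha=0$ this implies the property in [1, Definition 4.2] for the class $\mathbb U$. We use the following hypotheses.

$(\mathcal H1)$ The maps $\varphi$ and $\psi$ are measurable in $t$, continuous in $(y,v,\mu)\in\Theta\times\Xi\times\Omega$, and bounded by an integrable function of $t$. The map $\psi$ is Lipschitz in $y$ with an integrable modulus. For all $(u,\lambda)\in\mathbb U\times\Lambda$, Eq. (1) has a solution $x_{u,\lambda}$ with values in $\Theta$.

$(\mathcal H2)$ We have $\psi=A(t,\mu)y+b(t,v,\mu)$ and $\varphi=C(t,\mu)y+c(t,v,\mu)$, where $A,b,C,c$ are measurable in $t$, continuous in the other variables and integrably bounded.

$(\mathcal H3)$ Every component of $\varphi$ is $L$-Lipschitz in $y$, and there is $M$ such that
$$\int_a^b|x_{u,\lambda}-x_{v,\lambda}|\,dt\le M$$
whenever $\lambda\in\Lambda$ and $u,v\in\mathbb U$ agree a.e. on $[a,b]$.

We put $\kappa=0$ under $(\mathcal H2)$ and $\kappa=LM$ under $(\mathcal H3)$. One can always take $M=(t_1-t_0)\operatorname{diam}\Theta$. The useful case is that of uniformly fading memory, where trajectories driven by the same control from time $a$ on satisfy
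$$|x(t)-x'(t)|\le c_0\exp(-\omega(t-a))\,|x(a)-x'(a)|.$$
Then $M=c_0\operatorname{diam}\Theta/\omega$ will do. So $\kappa$ is independent of the horizon whenever $L,c_0,\omega$ and $\Theta$ are.

**Lemma 2.1** *Under $(\mathcal H1)$, the maps $(u,\lambda)\mapsto x_{u,\lambda}\in C([t_0,t_1],\mathbb R^n)$ and $(u,\lambda)\mapsto\varphi(\cdot,x_{u,\lambda},u,\lambda)\in L^1$ are uniformly continuous. Hence so is $\mathcal I$.*

*Proof* Let the distance between $(u_j,\lambda_j)$ and $(u_j',\lambda_j')$ tend to zero, and let $x_j,x_j'$ be the states. It suffices to argue along subsequences on which $u_j-u_j'$ and $\lambda_j-\lambda_j'$ tend to zero a.e. Since $\psi(t,\cdot)$ is uniformly continuous, dominated convergence gives
$$\|\psi(\cdot,x_j,u_j,\lambda_j)-\psi(\cdot,x_j,u_j',\lambda_j')\|_1\to0.$$
By Gronwall's lemma, $x_j-x_j'\to0$ uniformly. Dominated convergence now applies to $\varphi$ in the same way. □

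In particular, a continuous family of controls gives a continuous family of processes.

Dimension means covering dimension. Thus a compact metric space has dimension at most $k$ if every open cover has a finite open refinement in which each point lies in at most $k+1$ sets. Cohomology is singular. We need the following part of the Hopf–Whitney classification theorem.

**Lemma 2.2** (see [20, Chap. V, Sect. 6]) *Let $j\ge2$, let $Q$ be a compact polyhedron with $\dim Q\le j$, and let $W$ be a $(j-1)$-connected polyhedron. Two continuous maps $Q\to W$ that induce the same homomorphism on $H^j(\,\cdot\,;\pi_j(W))$ are homotopic.*

## 3 Continuous Families of Switching Sets

This section does not refer to the control problem. Let $J=[0,1]$. Measurable subsets of $J$ are taken modulo null sets, with the metric $|E\triangle F|$, where $|E|$ is the Lebesgue measure. For a finite union $E$ of intervals, let $s(E)$ be the number of jumps of $\mathbf 1_E$ in $(0,1)$. The space $\mathcal S_N=\{E:s(E)\le N\}$ is compact. For $f\in L^1(J,\mathbb R^m)$ put

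$$\nu_f(E)=\int_Ef\,dt,\qquad D_f(E)=\nu_f(E)-|E|\,\nu_f(J).$$

The set function $D_f$ is additive, and $D_f(J)=0$.

The first lemma uses arcs that start at a minimum of a periodic function, as in the cycle lemma [9]. Its degree argument is in the spirit of Browder [4] and Dold [7].

**Lemma 3.1** *Let $Q$ be a compact polyhedron with $\dim Q\le j$, let $q\mapsto f_q\in L^1(J,\mathbb R^m)$ be continuous on $Q$, and let $\varepsilon>0$. There are a compact polyhedron $W$ and continuous maps $\pi:W\to Q$, $E:W\to\mathcal S_{2(m+j)}$ and $\iota_0,\iota_1:Q\to W$ such that*

*(i) $\pi\iota_0=\pi\iota_1=\mathrm{id}$, $E\circ\iota_0\equiv\emptyset$ and $E\circ\iota_1\equiv J$;*

*(ii) $|D_{f_{\pi(x)}}(E(x))|<\varepsilon$ for all $x\in W$;*

*(iii) $\iota_0^*=\iota_1^*$ on $H^*(W;G)$ for every abelian group $G$.*

*Proof* Put $d=m+j$ and $\beta=\varepsilon/(3d)$. Let $B$ be the closed unit ball of $\mathbb R^m$. For $(q,\omega)\in Q\times\partial B$, the function
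$$g_{q,\omega}(t)=\langle\omega,D_{f_q}([0,t])\rangle$$
is continuous on the circle $\mathbb R/\mathbb Z$. The open sets
$$\{(q,\omega):g_{q,\omega}(a)<\min g_{q,\omega}+\beta\},\qquad a\in[0,1),$$
cover $Q\times\partial B$, which has dimension at most $d-1$. Take a finite subordinate partition of unity with at most $d$ members nonzero at each point, and divide it by its pointwise maximum. This gives continuous functions $\chi_i\ge0$ with $\max_i\chi_i=1$ and points $a_i\in[0,1)$ such that

$$\chi_i(q,\omega)>0\ \Longrightarrow\ g_{q,\omega}(a_i)<\min g_{q,\omega}+\beta. \tag{2}$$

On $X=Q\times[0,1]\times B$ define, for $0\le\rho\le1$ and $|\omega|=1$,

$$E(q,\tau,\rho\omega)=\bigcup_i\,[\rho a_i,\ \rho a_i+\tau\chi_i(q,\omega)]\pmod 1 .$$

For $\rho=0$ this set is $[0,\tau]$, whatever $\omega$ is. So $E$ is well defined and continuous. Its values are unions of at most $d$ arcs and thus lie in $\mathcal S_{2d}$. It equals $\emptyset$ for $\tau=0$ and $J$ for $\tau=1$.

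Let $\rho=1$. Unless $E$ is empty or the whole circle, it has at most $d$ components, and each is an arc $[a_i,b]$ with $\chi_i>0$. Such an arc contributes $g_{q,\omega}(b)-g_{q,\omega}(a_i)>-\beta$ to $\langle\omega,D_{f_q}(E)\rangle$, by (2). Hence the map
$$\Phi(q,\tau,\theta)=D_{f_q}(E(q,\tau,\theta))+2d\beta\,\theta$$
satisfies

$$\langle\theta,\Phi\rangle>0\quad\text{on } X_\partial:=Q\times[0,1]\times\partial B. \tag{3}$$

Let $Z=\Phi^{-1}(0)$ and $A=Q\times\{0,1\}\times B$. On the compact set $Z\cup A$ we have $|D_{f_q}(E)|\le2d\beta<\varepsilon$. A fine triangulation of $X$ therefore gives a compact polyhedral neighborhood $W$ of $Z\cup A$ on which (ii) holds, where $\pi$ is the projection to $Q$. The maps $\iota_0(q)=(q,0,0)$ and $\iota_1(q)=(q,1,0)$ satisfy (i).

To prove (iii), take $c\in H^i(W;G)$ and its coboundary $\delta c\in H^{i+1}(X,W;G)$. Let $U\in H^m(X,X\setminus Z;\mathbb Z)$ be the pullback under $\Phi$ of a generator of $H^m(\mathbb R^m,\mathbb R^m\setminus\{0\};\mathbb Z)$. The interiors of $W$ and $X\setminus Z$ cover $X$, so $\delta c\smile U=0$. By naturality,
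$$\delta(c|_A)\smile U'=0\quad\text{in }H^{i+1+m}(X,A\cup X_\partial;G),$$
where $U'$ is the restriction of $U$ to $(X,X_\partial)$.

By (3), the linear homotopy from $\Phi$ to $\theta$ has no zero on $X_\partial$. Thus $U'$ is pulled back from a generator of $H^m(B,\partial B;\mathbb Z)$. By the Künneth formula, multiplication by $U'$ is injective on $H^{i+1}(X,A;G)$. Hence $\delta(c|_A)=0$, and $c|_A$ extends to a class on $X$. Since $\iota_0$ and $\iota_1$ map into $A$ and are homotopic in $X$, we get $\iota_0^*c=\iota_1^*c$. □

**Theorem 3.1** *Let $f\in L^1(J,\mathbb R^m)$.*

*(a) For every $\varepsilon>0$ there is a continuous path in $\mathcal S_{2m}$ from $\emptyset$ to $J$ along which $|D_f|<\varepsilon$.*

*(b) There is a compact connected subset of $\mathcal S_{2m}$ that contains $\emptyset$ and $J$ and on which $D_f=0$.*

*In general, $2m$ cannot be lowered in either statement.*

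*Proof* Apply Lemma 3.1 with $Q$ a point. Property (iii) in degree zero says that $\iota_0$ and $\iota_1$ lie in the same path component of $W$. This proves (a). As $\varepsilon\to0$, a subsequence of the images of these paths converges in the Hausdorff metric of the compact space $\mathcal S_{2m}$. The limit is compact and connected, which proves (b).

For sharpness, cut $J$ into $h=2m+1$ equal intervals $J_1,\dots,J_h$ and put

$$f_i=1-h\,\mathbf 1_{J_{2i}},\qquad i=1,\dots,m. \tag{4}$$

Then $\nu_f(J)=0$. A connected family containing $\emptyset$ and $J$ contains a set $E$ with $|E|=1/(2h)$. This set contains none of the odd-numbered intervals. If $\nu_f(E)<e/(2h)$, it meets each even-numbered interval in positive measure, and so $s(E)\ge2m$. □

Part (b) gives a set with $D_f(E)=0$ for every value of $|E|$, which is essentially the theorem of Stromquist and Woodall [18]. With parameters, Lemma 3.1 gives only cohomological information. The next three lemmas supply the missing information about loops.

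**Lemma 3.2** *Let $f\in L^1(J,\mathbb R^m)$, let $I\subset J$ be an interval and let $\beta>0$. There is a continuous family $S(z)\subset I$, $0\le z\le1$, of sets with at most $6m$ jumps inside $I$ such that $S(0)=\emptyset$, $S(1)=I$ and $|\nu_f(S(z))-z\nu_f(I)|\le\beta$.*

*Proof* By rescaling we may assume $I=J$. Choose an integer $h>2|\nu_f(J)|/\beta$. Theorem 3.1(b) gives sets $E_0,\dots,E_h\in\mathcal S_{2m}$ with $|E_i|=i/h$ and $D_f(E_i)=0$. For $i/h\le z\le(i+1)/h$, let $F$ run through a path given by Theorem 3.1(a) for the function $f\,(\mathbf 1_{E_{i+1}}-\mathbf 1_{E_i})$ and the accuracy $\beta/2$. Put
$$S(z)=(E_i\setminus F)\cup(E_{i+1}\cap F).$$
Its integral is within $\beta/2$ of $\frac{i+|F|}{h}\nu_f(J)$, hence within $\beta$ of $z\nu_f(J)$. □

**Lemma 3.3** *Let $f\in L^1(J,\mathbb R^m)$ and let $h\ge6$ be an integer. There is a partition of $J$ into $K\le3mh$ intervals $I_1,\dots,I_K$ such that*
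$$\nu_f(I)\in\frac{16}{h}\,Z,\qquad\text{where } Z:=\Big\{\sum_jc_j\,\nu_f(I_j):|c_j|\le1\Big\},$$
*for every interval $I$ contained in one of the $I_j$.*

*Proof* We use a maximal volume argument. Let $V$ be the span of the integrals of $f$ over intervals. We may assume $d=\dim V\ge1$, and we compute determinants in an orthonormal basis of $V$. For a partition into $k$ intervals with integrals $v_1,\dots,v_k$, put
$$\Delta=\sum_{\#B=d}|\det(v_B)|,$$
where $B$ runs over subsets of $\{1,\dots,k\}$. This quantity is continuous in the cut points, at most $k^d\|f\|_1^d$, and positive for some partition. So we can fix a partition that maximizes $\Delta\,(1+1/h)^{-k}$ over all $k$ and all cut points. Define
$$\|y\|=\frac1\Delta\sum_{\#A=d-1}|\det(v_A,y)|,\qquad p_j=\|v_j\| .$$
The number $p_j$ is the fraction of $\Delta$ contributed by the sets $B$ that contain $j$. Thus $p_j\le1$ and $\sum_jp_j=d$.

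Expand $y\in V$ by Cramer's rule in each basis $v_B$, and average these expansions with the weights $|\det v_B|/\Delta$. This gives

$$y=\sum_jc_jv_j\quad\text{with }|c_j|\le\|y\|. \tag{5}$$

Merging the intervals $j$ and $j+1$ leaves at least the fraction $1-p_j-p_{j+1}$ of $\Delta$. Maximality gives $p_j+p_{j+1}\ge1/(h+1)$. Summing over $j$, we obtain $k\le2d(h+1)+1$.

Next, make $\ell\le h$ cuts in the interval $j$. Let $w_0,\dots,w_\ell$ be the integrals over the pieces and $\Delta'$ the new sum of determinants. Since $v_j=\sum_iw_i$, every index set $A'$ of size $d-2$ satisfies
$$\sum_i|\det(v_{A'},v_j,w_i)|\le2\sum_{i<i'}|\det(v_{A'},w_i,w_{i'})|.$$
Keeping only the terms of $\Delta'$ with at most two of the $w_i$, and using maximality, we get

$$1-p_j+\frac12\sum_i\|w_i\|\le\frac{\Delta'}{\Delta}\le\Big(1+\frac1h\Big)^\ell\le1+\frac{2\ell}h. \tag{6}$$

Now traverse the interval $j$ from the left, and cut whenever the norm $\|\cdot\|$ of the integral since the last cut reaches $8/h$. Applied to the first $\ell\le h$ of these cuts, (6) gives $\ell\le hp_j/2<h$. Hence at most $hp_j/2$ cuts are made. Doing this for all $j$ yields
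$$K\le2d(h+1)+1+dh/2\le3mh$$
intervals. A subinterval $I$ of one of them is a difference of two initial segments, so $\|\nu_f(I)\|\le16/h$. The claim follows from (5), because refining a partition can only enlarge its set $Z$. □

For a function $f$ with $\nu_f(J)=0$, we write
$$Y_N(f,\delta)=\{E\in\mathcal S_N:|\nu_f(E)|\le\delta\}.$$

**Lemma 3.4** *Let $\nu_f(J)=0$, $0<\delta<\delta'$ and $N_1=2^{14}m^3$. The inclusion of $Y_{2m}(f,\delta)$ into $Y_{N_1}(f,\delta')$ is homotopic to a constant.*

*Proof* We replace $E$, one interval at a time, by sets from Lemma 3.2. The resulting error is cancelled on the intervals where $E$ has no jump.

*Step 1: notation.* Apply Lemma 3.3 with $h=512m$. Put $\eta=1/(32m)$ and $v_j=\nu_f(I_j)$. Then $K\le1536m^2$ and $\sum_jv_j=0$. The integral over any subinterval of an $I_j$ lies in $\eta Z$. In particular, $Z$ is a neighborhood of $0$ in the space $V$ spanned by the integrals over intervals. Choose $\beta>0$ so small that $5K\beta<\delta'-\delta$ and

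$$\{y\in V:|y|\le K\beta\}\subset m\eta Z. \tag{7}$$

Let $S_j$ be the family of Lemma 3.2 for $I_j$ and $\beta$.

For $E\in Y:=Y_{2m}(f,\delta)$ put $x_j=|E\cap I_j|/|I_j|$. At most $2m$ of these numbers differ from both $0$ and $1$. For $t,z\in[0,1]^K$, let $R(E,t,z)$ be the set that agrees with $S_j(z_j)$ on the initial fraction $t_j$ of $I_j$ and with $E$ on the rest of $I_j$. It depends continuously on $(E,t,z)$ and has at most $2m+K(6m+2)\le N_1$ jumps.

If $x_j$ is close to $0$ or $1$, then $S_j(x_j)$ is close to $E\cap I_j$. Hence there is $\rho\in(0,1/2)$ such that, for all $E$, $t$ and $j$,

$$x_j\notin[\rho,1-\rho]\ \Longrightarrow\ |\nu_f(R(E,t,x)\cap I_j)-\nu_f(E\cap I_j)|\le\beta. \tag{8}$$

Choose continuous $a,w:[0,1]\to[0,1]$ such that $a=0$ on $[\rho,1-\rho]$, $w(0)=w(1)=1$, and $a=1$ wherever $w>0$. Write $a_j=a(x_j)$ and $w_j=w(x_j)$. For $\sigma\in[0,1]$ and $\zeta\in[0,1]^K$, put
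$$t_j(\sigma)=\max\{a_j,\min\{1,K\sigma-j+1\}\},\qquad z_j(\zeta)=x_j+w_j(\zeta_j-x_j),$$
$$H(E,\sigma,\zeta)=R(E,t(\sigma),z(\zeta)),\qquad b(E,\sigma)=\nu_f(R(E,t(\sigma),x)),$$
$$\ell(E,\sigma,\zeta)=b(E,\sigma)+\sum_jw_j(\zeta_j-x_j)v_j .$$
Since $w_j>0$ implies $t_j(\sigma)=1$, we have

$$|\nu_f(H(E,\sigma,\zeta))-\ell(E,\sigma,\zeta)|\le2K\beta. \tag{9}$$

*Step 2: for each $(E,\sigma)$ there is $\zeta\in[0,1]^K$ with $\ell(E,\sigma,\zeta)=0$.* Write $\zeta_j=(1+c_j)/2$ with $|c_j|\le1$. From $\sum_jv_j=0$ we get

$$\ell=\Big(b-\sum_jx_jv_j\Big)+\sum_j(1-w_j)\Big(x_j-\frac12\Big)v_j+\frac12\sum_jw_jc_jv_j. \tag{10}$$

We estimate the first term interval by interval.

- An index with $t_j=1$ contributes a vector of length at most $\beta$.
- An index with $t_j=a_j<1$ contributes $\nu_f(E\cap I_j)-x_jv_j$ up to an error $\beta$, by (8). If $E$ has $n_j$ jumps inside $I_j$, this vector lies in $2n_j\eta Z$. The sum of these vectors lies in $4m\eta Z$.
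- At most one index remains. There the set has at most $8m+1$ jumps, so it consists of at most $4m+1$ intervals. The contribution lies in $(4m+2)\eta Z$.

At most $2m$ indices have $w_j<1$, so the second term of (10) lies in $m\eta Z$. By (7), the sum of the first two terms lies in $(10m+2)\eta Z\subset\frac38Z$.

On the other hand, since $v_j\in\eta Z$, every $\theta\in\mathbb R^m$ satisfies
$$\sum_jw_j|\langle\theta,v_j\rangle|\ge(1-2m\eta)\sum_j|\langle\theta,v_j\rangle| .$$
Comparing support functions, we see that the third term of (10) takes every value in $\frac{15}{32}Z$. As $Z$ is symmetric, Step 2 follows.

*Step 3: the homotopy.* The map $\ell$ is continuous, and affine in $\zeta$. A partition of unity on $Y\times[0,1]$ therefore gives a continuous $\zeta(E,\sigma)\in[0,1]^K$ with $|\ell(E,\sigma,\zeta(E,\sigma))|\le\beta$. We concatenate four homotopies, with $\sigma$ running from $0$ to $1$ in each.

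1. The sets $R(E,\sigma t(0),x)$ lead from $E$ to $H(E,0,x)$. Here $|\nu_f|\le\delta+K\beta$ by (8).
2. Along $H(E,0,(1-\sigma)x+\sigma\zeta(E,0))$ we have $|\ell|\le\delta+K\beta$. So $|\nu_f|\le\delta+3K\beta$ by (9).
3. Along $H(E,\sigma,\zeta(E,\sigma))$ we have $|\nu_f|\le3K\beta$. The final set is $\bigcup_jS_j(z_j)$ with $z=z(\zeta(E,1))$. Hence $|\sum_jz_jv_j|\le4K\beta$.
4. The sets $\bigcup_jS_j((1-\sigma)z_j)$ lead to $\emptyset$, with $|\nu_f|\le5K\beta$.

All of them stay in $Y_{N_1}(f,\delta')$. □

We can now prove the main result of this section.

**Theorem 3.2** *There are integers $N(m,k)$ with*
$$N(m,0)=2m,\qquad N(m,k)\le2^{14}km^3+k^2(m+k)\quad(k\ge1)$$
*and the following property. Let $P$ be a compact polyhedron with $\dim P\le k$, let $p\mapsto f_p\in L^1(J,\mathbb R^m)$ be continuous on $P$, and let $\varepsilon>0$. Then there is a continuous map $S:P\times[0,1]\to\mathcal S_{N(m,k)}$ with*
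$$S(p,0)=\emptyset,\qquad S(p,1)=J,\qquad |D_{f_p}(S(p,\tau))|<\varepsilon\quad\text{for all }p,\tau .$$

*Proof* Put $N(m,1)=c_1=N_1$. For $j\ge2$, put
$$c_j=c_{j-1}+2(m+j),\qquad N(m,j)=N(m,j-1)+c_j.$$
These numbers satisfy the stated bound. For $j\ge1$, consider the following statement.

$(\mathrm A_j)$ If $\nu_f(J)=0$ and $0<\delta<\delta'$, then every continuous map of the $j$-sphere into $Y_{N(m,j-1)}(f,\delta)$ is homotopic to a constant in $Y_{N(m,j)}(f,\delta')$.

*Step 1: $(\mathrm A_1),\dots,(\mathrm A_k)$ imply the theorem for $k$.* Subtracting the mean does not change $D_{f_p}$, so we assume $\nu_{f_p}(J)=0$. Let $0<3(k+1)\beta<\varepsilon$. Triangulate $P\times[0,1]$, with $P\times\{0,1\}$ as a subcomplex, so finely that $f_p$ varies by at most $\beta$ in $L^1$ on each simplex.

Put $S=J$ on $P\times\{1\}$, and $S=\emptyset$ on $P\times\{0\}$ and at all remaining vertices. On each remaining edge use a constant path if the two end values agree. Otherwise use Theorem 3.1(a), with accuracy $\beta$, for one of the functions $f_p$ that occur on the edge.

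Suppose that $S$ is defined on the $j$-skeleton, with at most $N(m,j-1)$ jumps and with $|\nu_{f_p}(S(p,\tau))|\le3j\beta$. We have just achieved this for $j=1$. On a remaining $(j+1)$-simplex, fix one of its functions $f_p$ and call it $f$. The boundary of the simplex is mapped into $Y_{N(m,j-1)}(f,(3j+1)\beta)$. By $(\mathrm A_j)$, the map extends over the simplex with values in $Y_{N(m,j)}(f,(3j+2)\beta)$. For the varying function $f_p$, the error is at most $3(j+1)\beta$. The induction ends on the $(k+1)$-skeleton.

Lemma 3.4 gives $(\mathrm A_1)$. So the theorem holds for $k\le1$.

*Step 2: proof of $(\mathrm A_j)$ for $j\ge2$.* We prove the following stronger claim by induction on $j\ge1$.

*Let $\nu_f(J)=0$, $0<\delta<\delta'$ and $N\ge0$. Every continuous map $F$ from a compact polyhedron $Q$ with $\dim Q\le j$ into $Y_N(f,\delta)$ is homotopic to the constant $\emptyset$ in $Y_{N+c_j}(f,\delta')$.*

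Put $f_q=f\,\mathbf 1_{F(q)}$, which is continuous in $q$. Every measurable set $E$ satisfies

$$\nu_f(F(q)\setminus E)=(1-|E|)\,\nu_f(F(q))-D_{f_q}(E). \tag{11}$$

For $j=1$, apply the case $k=1$ of the theorem to $(f_q)$, with accuracy $\delta'-\delta$. By (11), $F(q)\setminus S(q,\tau)$ is the required homotopy.

For $j\ge2$, choose $\delta''\in(\delta,\delta')$ and apply Lemma 3.1 to $(f_q)$, with accuracy $\delta''-\delta$. By (11), the formula $\Psi(x)=F(\pi(x))\setminus E(x)$ defines a continuous map
$$\Psi:W\to Y_{N+2(m+j)}(f,\delta''),\qquad\Psi\iota_0=F,\quad\Psi\iota_1\equiv\emptyset .$$
Let $W^+$ be obtained from $W$ by attaching a cone over its $(j-1)$-skeleton. By the induction hypothesis, applied to that skeleton, $\Psi$ extends to a map $W^+\to Y_{N+c_j}(f,\delta')$.

Collapsing the cone is a homotopy equivalence, and it leaves one vertex and no other cell of dimension below $j$. So $W^+$ is $(j-1)$-connected. By Lemma 3.1(iii) and Lemma 2.2, the maps $\iota_0$ and $\iota_1$ are homotopic in $W^+$. Composing with $\Psi$ proves the claim. □

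**Remark 3.1** The number of jumps must grow with $k$: even for $m=1$, $k$ jumps do not suffice. Let $k\ge1$, and let $\Pi$ be the orthogonal projection of $L^2(J)$ onto the $k$-dimensional space of polynomials of degree at most $k$ with mean zero. Let $P$ be the unit ball of this space, and put $f_p=p$.

If $E\in\mathcal S_k$ and $|E|=1/2$, some polynomial of degree at most $k$ has the same sign as $\mathbf 1_E-1/2$ a.e. Hence $\Pi\mathbf 1_E\ne0$. By compactness, $\|\Pi\mathbf 1_E\|_2^2\ge c>0$ for all such $E$.

Let $S:P\times[0,1]\to\mathcal S_k$ be continuous, with $S(p,0)=\emptyset$ and $S(p,1)=J$. Consider the map
$$(p,\tau)\mapsto\big(\Pi\mathbf 1_{S(p,\tau)},\ \tau+\tfrac12-|S(p,\tau)|\big),$$
with its last component truncated to $[0,1]$. By Brouwer's theorem it has a fixed point. There $0<\tau<1$, so $|S|=1/2$ and $D_{f_p}(S)=\|\Pi\mathbf 1_S\|_2^2\ge c$.

## 4 Qualitative Properties of Level Sets and Approximately Efficient Controls

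We transfer Section 3 to $[t_0,t_1]$ by an affine change of variable. Thus $|E|$ now denotes normalized Lebesgue measure, while $\nu_f(E)=\int_Ef\,dt$. Let $u\oplus_Ev$ be the control equal to $v$ on $E$ and to $u$ elsewhere. It depends continuously on $(u,v,E)$.

**Lemma 4.1** *Assume $(\mathcal H1)$ and one of $(\mathcal H2)$, $(\mathcal H3)$, and fix $\lambda\in\Lambda$. For $u,v\in\mathbb U$ there is $f_{u,v}\in L^1([t_0,t_1],\mathbb R^m)$, depending continuously on $(u,v)$, such that every finite union $E$ of intervals satisfies*

$$\big|\mathcal I(u\oplus_Ev,\lambda)-(1-|E|)\,\mathcal I(u,\lambda)-|E|\,\mathcal I(v,\lambda)\big|_\infty\le|D_{f_{u,v}}(E)|+\kappa\,s(E). \tag{12}$$

*Proof* It suffices to find $f=f_{u,v}$ such that

$$|\mathcal I(u\oplus_Ev,\lambda)-\mathcal I(u,\lambda)-\nu_f(E)|_\infty\le\kappa\,s(E). \tag{13}$$

Indeed, the case $E=[t_0,t_1]$ gives $\nu_f([t_0,t_1])=\mathcal I(v,\lambda)-\mathcal I(u,\lambda)$, and (12) follows.

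Under $(\mathcal H2)$, let the matrix function $\Gamma$ solve $\dot\Gamma=-C-\Gamma A$, $\Gamma(t_1)=0$, with the coefficients evaluated along $\lambda$. Differentiating $\Gamma x$ gives
$$\mathcal I(u,\lambda)=\Gamma(t_0)x^0+\int_{t_0}^{t_1}g_u\,dt,\qquad g_u=c(\cdot,u,\lambda)+\Gamma\,b(\cdot,u,\lambda).$$
So $f=g_v-g_u$ satisfies (13) with $\kappa=0$. It is continuous in $(u,v)$ by dominated convergence.

Under $(\mathcal H3)$, take
$$f=\varphi(\cdot,x_{v,\lambda},v,\lambda)-\varphi(\cdot,x_{u,\lambda},u,\lambda),$$
which is continuous in $(u,v)$ by Lemma 2.1. The jumps of $E$ cut the horizon into $s(E)+1$ intervals. On each of them, $u\oplus_Ev$ equals $u$ or $v$, and we compare its running cost with the running cost of that control. On the first interval the two states coincide. On each later interval, every component of the two integrals differs by at most $LM$. This proves (13). □

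**Theorem 4.1** *Assume $(\mathcal H1)$ and one of $(\mathcal H2)$, $(\mathcal H3)$. Let $\lambda\in\Lambda$, $u,v\in\mathbb U$ and $\varepsilon>0$. There is a continuous path in $\{u,v\}^{[2m]}$ from $u$ to $v$ along which $\mathcal I(\cdot,\lambda)$ stays within $2m\kappa+\varepsilon$ of the segment $[\mathcal I(u,\lambda),\mathcal I(v,\lambda)]$ in the maximum norm. In particular, $\varphi$ is quasi-arcwise connected up to $2m\kappa+\varepsilon$ with $2m$ switches.*

*The estimate holds with $\varepsilon=0$ if the path is replaced by a compact connected set containing $u$ and $v$.*

*Proof* Apply Theorem 3.1 to $f_{u,v}$, take the image under $E\mapsto u\oplus_Ev$, and use (12). □

**Example 4.1** Let $\Xi=\{0,1\}$, $u\equiv0$ and $v\equiv1$.

(a) *The number $2m$ is optimal.* On $[0,1]$, take $\psi=0$ and $\mathcal I(w)=\int_0^1fw\,dt$ with $f$ from (4). Both $u$ and $v$ have objective $0$. By the proof of Theorem 3.1, some objective reaches $1/(4m+2)$ on every path between them that uses fewer than $2m$ switches.

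(b) *The order $m\kappa$ is optimal, even with unlimited switching.* Let $d=m-1\ge1$ and $h=2d+1$, and let $f_1,\dots,f_d$ be given by (4) with $d$ in place of $m$. On $[0,T]$ take
$$\dot x=w-x,\quad x(0)=0,\qquad\mathcal I_i(w)=\int_0^Tf_i(t/T)\,w\,dt\quad(i\le d),\qquad\mathcal I_m(w)=\int_0^Tx(1-x)\,dt .$$
Here $\Theta=[0,1]$ and $\kappa=1$. Both $\mathcal I(u)$ and $\mathcal I(v)$ are at most $\vartheta=(0,\dots,0,\frac12)$. We show that every path from $u$ to $v$ in $\mathbb U$ exceeds $\vartheta$ in some component by at least $m-\frac32-o(1)$ as $T\to\infty$.

The path contains a control $w$ with $\int_0^T w\,dt=T/(2h)$, and we may assume $\mathcal I(w)\le d\,e$. Then $\int w\ge T/(2h^2)-d/h$ over each interval $TJ_{2i}$, while $\int(1-w)\ge T/(2h)$ over each interval $TJ_{2i-1}$. Over any interval, the integrals of $w$ and $x$ differ by at most $1$. Since $\int_0^T x(1-x)\,dt\le d$, the state comes within $O(1/T)$ of $1$ on each even-numbered interval and within $O(1/T)$ of $0$ on each odd-numbered one.

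Now $x(1-x)\ge x\dot x$ and $x(1-x)\ge-(1-x)\dot x$. So each of the $2d$ crossings costs at least $\frac12-o(1)$, and $\mathcal I_m(w)\ge d-o(1)$.

We turn to dependence on the parameter. Put
$$\bar N(m,k)=\sum_{j=0}^{k-1}N(m,j).$$
Thus $\bar N(m,0)=0$, $\bar N(m,1)=2m$, and $\bar N(m,k)=O((m+k)^5)$. The next proof follows the nerve construction of finite-dimensional selection theory [16].

**Theorem 4.2** *Assume $(\mathcal H1)$ and one of $(\mathcal H2)$, $(\mathcal H3)$. Let $P$ be a compact metric space with $\dim P\le k$, and let $p\mapsto\lambda_p\in\Lambda$ and $p\mapsto\vartheta_p\in\mathbb R^m$ be continuous. Suppose that for each $p$ there is $u\in\mathcal U$ with*

$$\mathcal I(u,\lambda_p)<\vartheta_p. \tag{14}$$

*Then there is a continuous map $p\mapsto u_p\in\mathcal U^{[\bar N(m,k)]}$ such that*
$$\mathcal I(u_p,\lambda_p)<\vartheta_p+\kappa\bar N(m,k)\,e\quad\text{for all }p\in P .$$
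*At finitely many points $p$, the value $u_p$ can be prescribed to be any member of $\mathcal U$ satisfying (14).*

*Proof* Let $h(u,p)$ be the largest component of $\mathcal I(u,\lambda_p)-\vartheta_p$. By Lemma 2.1, the functions $h(u,\cdot)$, $u\in\mathbb U$, are uniformly equicontinuous. Hence there is $\gamma>0$ such that $\inf_{u\in\mathcal U}h(u,p)<-\gamma$ on $P$ and $h<-\gamma$ at each prescribed pair. Let $0<(2k+1)\beta<\gamma$.

Choose a finite cover of $P$ by nonempty open sets $O_i$ such that each point lies in at most $k+1$ of them and every $h(u,\cdot)$ varies by at most $\beta$ on each of them. By taking the sets small and deleting finitely many points from them, we arrange that each distinguished point lies in exactly one $O_i$ and that no $O_i$ contains two. Choose $p_i\in O_i$ and $u_i\in\mathcal U$ with $h(u_i,p_i)<-\gamma$, using the prescribed pair when there is one.

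The nerve of the cover has dimension at most $k$. For a simplex $\sigma$ of the nerve, put $O_\sigma=\bigcap_{i\in\sigma}O_i$. We construct a continuous map $F$ from the nerve to $\mathbb U$ such that, on each $j$-simplex $\sigma$,

$$F(q)\in\mathcal U^{[\bar N(m,j)]},\qquad h(F(q),p)\le-\gamma+\kappa\bar N(m,j)+(2j+1)\beta\qquad(q\in\sigma,\ p\in O_\sigma). \tag{15}$$

At the vertex $i$ put $F=u_i$. Suppose that $F$ is defined on the boundary of a $j$-simplex $\sigma$, where $j\ge1$. Fix $p_\sigma\in O_\sigma$, and let $v$ be the value of $F$ at a vertex of $\sigma$. Apply Theorem 3.2 on $\partial\sigma$, with accuracy $\beta$, to the functions $f_{F(q),v}$ of Lemma 4.1 at the parameter $\lambda_{p_\sigma}$. The homotopy
$$(q,\tau)\mapsto F(q)\oplus_{S(q,\tau)}v$$
leads from $F|_{\partial\sigma}$ to the constant $v$, so it defines an extension of $F$ over $\sigma$.

This extension adds at most $N(m,j-1)$ switches. By (12) and the convexity of the maximum, it raises the bound for $h(\cdot,p_\sigma)$ by at most $\beta+\kappa N(m,j-1)$. Passing from $p_\sigma$ to another point of $O_\sigma$ adds at most $\beta$. This proves (15).

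Finally, a partition of unity subordinate to $(O_i)$ defines a continuous map $\chi$ from $P$ to the nerve. If $\sigma$ is the smallest simplex containing $\chi(p)$, then $p\in O_\sigma$. So $u_p=F(\chi(p))$ has all the required properties. □

We now apply this theorem to the efficient solutions.

**Theorem 4.3** *Assume $(\mathcal H1)$ and one of $(\mathcal H2)$, $(\mathcal H3)$. Let $\mathcal U\subset\mathbb U$ be nonempty, let $P$ be a compact metric space with $\dim P\le k$, let $p\mapsto\lambda_p\in\Lambda$ be continuous, and let $\varepsilon>0$.*

*(a) Put $N=\bar N(m,k)$. There is a continuous map $p\mapsto u_p\in\mathcal U^{[N]}$ such that each $u_p$ is $(\varepsilon+\kappa N)$-efficient relative to $\mathcal U$ at $\lambda_p$. It can be chosen to pass through given efficient solutions at finitely many distinct points of $P$.*

*(b) Put $N=\bar N(m,k+m-1)$. There are a compact $(m-1)$-dimensional ball $B$ and a continuous map $(p,a)\mapsto u_{p,a}\in\mathcal U^{[N]}$ on $P\times B$ with two properties. Each $u_{p,a}$ is $(\varepsilon+\kappa N)$-efficient relative to $\mathcal U$ at $\lambda_p$. For all $p\in P$ and $v\in\mathcal U$, there is $a\in B$ with*
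$$\mathcal I(u_{p,a},\lambda_p)<\mathcal I(v,\lambda_p)+(\varepsilon+\kappa N)e .$$

*In both cases, if $\mathcal U$ is equimeasurable, the selections lie in an equimeasurable class that does not depend on $\varepsilon$.*

*Proof* By Lemma 2.1, the function
$$g(p,a)=\inf_{v\in\mathcal U}\max_i\big(\mathcal I_i(v,\lambda_p)-a_i\big)$$
is finite and continuous on $P\times\mathbb R^m$. The level
$$\vartheta_{p,a}=a+(g(p,a)+\varepsilon)e$$
satisfies (14) for some $u\in\mathcal U$. Moreover, every control $w$ with $\mathcal I(w,\lambda_p)<\vartheta_{p,a}+\kappa Ne$ is $(\varepsilon+\kappa N)$-efficient relative to $\mathcal U$. Otherwise some $v\in\mathcal U$ would satisfy $\mathcal I(v,\lambda_p)<a+g(p,a)e$, contrary to the definition of $g$.

(a) Let $u^j$ be the given efficient solution at $p_j$. Choose a continuous map $a:P\to\mathbb R^m$ with $a(p_j)=\mathcal I(u^j,\lambda_{p_j})$. Efficiency gives $g(p_j,a(p_j))=0$, so $u^j$ satisfies (14) for the level $\vartheta_{p_j,a(p_j)}$. Apply Theorem 4.2 to the levels $\vartheta_{p,a(p)}$.

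(b) Let $B$ be the closed ball of radius $1+\sup|\mathcal I|$ about the origin in the hyperplane orthogonal to $e$. Apply Theorem 4.2 on $P\times B$, which has dimension at most $k+m-1$, to the levels $\vartheta_{p,a}$. Given $p$ and $v$, write $\mathcal I(v,\lambda_p)=a+ce$ with $a\in B$ and $c\in\mathbb R$. Then $g(p,a)\le c$, so $\vartheta_{p,a}\le\mathcal I(v,\lambda_p)+\varepsilon e$. This gives the last inequality. □

For $\mathcal U=\mathbb U$ no enlargement takes place, and we obtain continuous selections of the approximate solution map of [1]. For $P=[0,1]$ and constant $\lambda_p$, part (a) joins any two efficient solutions by a path of $(\varepsilon+2m\kappa)$-efficient controls in $\mathcal U^{[2m]}$.

**Remark 4.1** Take $m=1$, $\Xi=\{0,1\}$ and $\mathcal I(u,\lambda)=\int_0^1\lambda u\,dt$, with constant parameters $\lambda\in[-1,1]$. For $\mathcal U=\mathbb U$, the optimal control is $1$ for $\lambda<0$ and $0$ for $\lambda>0$. So exact efficient solutions need not admit a continuous selection. If $\mathcal U$ consists of the two constant controls and $\varepsilon\le1$, there is no continuous $\varepsilon$-efficient selection inside $\mathcal U$. So the class must in general be enlarged.

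## 5 Applications

We consider the two models of [1, Sect. 5], which go back to [14]. Both have $m=2$. Along a continuous curve of parameters, Theorem 4.3(a) therefore uses four switches and has error $\varepsilon+4\kappa$.

### 5.1 Glucose Model

The glucose and hormone concentrations satisfy
$$\dot x^{(1)}=-\lambda^{(1)}x^{(1)}-\lambda^{(2)}x^{(2)}-\phi^{(2)}(\lambda^{(4)}),\qquad\dot x^{(2)}=-\lambda^{(3)}x^{(2)}+\phi^{(1)}(\lambda^{(4)})\,u,$$
with $x(0)=(x_{01},0)$ and continuous $\phi^{(1)},\phi^{(2)}$. We allow any compact $\Xi\subset\mathbb R$, for instance an on–off pump. We also allow any two continuous integrands in $(x,u,\lambda)$ that are Lipschitz in $x$ on bounded sets, uniformly in $(u,\lambda)$. They need not be convex.

**Corollary 5.1** *Suppose that $\lambda^{(1)},\lambda^{(3)}\ge\omega>0$ on $\Omega$. Then Theorems 4.1–4.3 hold for the glucose model with $\kappa$ independent of the horizon.*

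*Proof* Let $\alpha_1$, $\alpha_2$ and $b_2$ bound $|\phi^{(1)}u|$, $|\phi^{(2)}|$ and $|\lambda^{(2)}|$, respectively. All trajectories stay in the box $\Theta$ given by
$$|x^{(2)}|\le R_2:=\alpha_1/\omega,\qquad|x^{(1)}|\le R_1:=\max\{|x_{01}|,(b_2R_2+\alpha_2)/\omega\}.$$
So $(\mathcal H1)$ holds. Let $z$ be the difference of two trajectories whose controls agree on $[a,a+t]$. Then
$$|z^{(2)}(a+t)|\le2R_2\exp(-\omega t),\qquad|z^{(1)}(a+t)|\le(2R_1+2b_2R_2t)\exp(-\omega t).$$
Hence $(\mathcal H3)$ holds with $M=2(R_1+R_2)/\omega+2b_2R_2/\omega^2$. □

### 5.2 Epidemic Model

Let $x^{(1)},\dots,x^{(4)}$ be the susceptible, infectious, recovered and exposed populations, and let $x^{(5)}$ be their sum. With a vaccination rate in a compact set $\Xi\subset[0,0.9]$, the system is
$$\begin{aligned}
\dot x^{(1)}&=\lambda^{(2)}x^{(5)}-\lambda^{(4)}x^{(1)}-\lambda^{(3)}x^{(1)}x^{(2)}-ux^{(1)}+\phi^{(1)},\\
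\dot x^{(2)}&=\lambda^{(5)}x^{(4)}-(\lambda^{(6)}+\lambda^{(1)}+\lambda^{(4)})x^{(2)}+\phi^{(2)},\\
\dot x^{(3)}&=\lambda^{(6)}x^{(2)}-\lambda^{(4)}x^{(3)}+ux^{(1)}+\phi^{(3)},\\
\dot x^{(4)}&=\lambda^{(3)}x^{(1)}x^{(2)}-(\lambda^{(4)}+\lambda^{(5)})x^{(4)}+\phi^{(4)}.
\end{aligned}$$
The rates and initial values are nonnegative. We take the inflows $\phi^{(i)}=\phi^{(i)}(\lambda^{(7)})$ to be continuous and nonnegative. The integrands are as in Sect. 5.1, which includes those of [1]. The next result concerns a regime of low incidence.

**Corollary 5.2** *Let $\omega,\rho>0$. Suppose that $x^{(5)}(0)\le\rho$ and that, on $\Omega$,*
$$\sum_{i=1}^4\phi^{(i)}\le\omega\rho,\qquad\lambda^{(4)}-\lambda^{(2)}\ge\omega,\qquad2\rho\lambda^{(3)}\le\lambda^{(1)}+\lambda^{(2)}+\lambda^{(4)}-\omega .$$
*Then Theorems 4.1–4.3 hold for the epidemic model, on every horizon, with $\kappa=2L\rho/\omega$.*

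*Proof* The convex set $\Theta=\{y\in\mathbb R^4:y\ge0,\ \sum_iy_i\le\rho\}$ is invariant, so $(\mathcal H1)$ holds. In each column of the Jacobian of the system, add the absolute values of the off-diagonal entries to the diagonal entry. The result is $\lambda^{(2)}-\lambda^{(4)}$ in columns 1, 3 and 4. In column 2 it is
$$\max\{\lambda^{(2)},\,2\lambda^{(3)}x^{(1)}-\lambda^{(2)}\}-\lambda^{(1)}-\lambda^{(4)} .$$
All four numbers are at most $-\omega$ on $\Theta$. Hence the $\ell^1$ distance between two trajectories with the same control decays at rate at least $\omega$. It is initially at most $2\rho$, so $(\mathcal H3)$ holds with $M=2\rho/\omega$. □

In both models, the error in the time-averaged objectives is therefore of order $1/(t_1-t_0)$.

## 6 Concluding Remarks

We have shown that the continuous Lyapunov theorem does not require chattering. Once the sets are allowed to move non-monotonically, a number of switches that depends only on $m$ and $k$ gives every accuracy. For the problems considered here, quasi-arcwise connectedness thus holds automatically up to an explicit error, and continuous selections of approximately efficient controls are compatible with equimeasurability.

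The number $2m$ and the order $m\kappa$ of the error are optimal. For $k\ge1$, the best number of jumps in Theorem 3.2 lies between $\max\{2m,k+1\}$ and our polynomial bound, and we do not know whether it is of order $m+k$. Active state constraints are not covered. For systems without fading memory, including epidemic models outside the regime of Corollary 5.2, we have no horizon-independent bound on $\kappa$.
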